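\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Watch}{\textsc{Watch}}
\newcommand{\Recall}{\textsc{Recall}}
\DeclareMathOperator{\tr}{tr}

\title{Selective Sampling Matches Hindsight in Twice the Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks what a learner loses by having to accept or reject each measurement at the moment it arrives. Vectors $x_t\in\R^d$ are drawn IID from an unknown and completely arbitrary distribution. After $n$ of them have gone by, an adversary names any $L$ of them. We give a selective sampler that, with high probability, has by time $(2+\epsilon)n$ taken $(1+\epsilon)L+\widetilde O(d/\epsilon^4)$ measurements whose information matrix dominates that of the named set. The factor $2$ and the exponent of $d$ are both optimal, even when the distribution and the objective are known in advance. For general information matrices, a star number replaces $d$ and characterizes the overhead up to logarithmic factors. It follows that every batched pool-based algorithm for the Gaussian linear model can be run on a stream, at the cost of about one pool length per batch. We also obtain finite-confidence conditions, necessary and sufficient up to a logarithm of the number of arms and the overheads above, for certifying the best arm within given budgets of time and labels. The samplers need no historical data, no moment assumption, and no bound on the unknown parameter.
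\end{abstract}

\section{Introduction}

We study \emph{selective sampling against hindsight}. Points $x_1,x_2,\dots\in\R^d$ arrive IID from an unknown distribution $\nu$. A learner who queries $x_t$ on arrival sees a noisy value of $\ip{x_t,\theta_*}$, and a point that is not queried on arrival is lost. The learner pays for the number $\mc U$ of points it waits for and for the number $\mc L$ of labels it requests. Under Gaussian noise, the statistical value of a set $S$ of queries is captured by its information matrix $A_S=\sum_{t\in S}x_tx_t^\top$.

Camilleri, Xiong, Fazel, Jain and Jamieson \cite{camilleri} asked how $\mc U$ and $\mc L$ should be traded against each other. For best-arm identification they answered with a design problem over $\nu$, solved by querying the points outside an ellipsoid. Their algorithm needs a bound on $|\ip{x,\theta_*}|$, and it needs either $\nu$ itself or a very large historical sample.

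We take up the same question for every task at once. The natural benchmark is a statistician who holds the first $n$ points as a pool and labels the best $L$ of them, for any meaning of ``best''. She can exploit rare points, and combinations of points that are useless separately. She is also free of the problem of learning $\nu$. We show that all of these advantages together are worth exactly a factor of two in time and about $d$ additional labels.

As an illustration, consider an astronomer who receives alerts about short-lived events and must decide each night which ones to observe. When the season ends she finally knows which $L$ events she should have chosen. Those events will never recur, and in high dimension no later event need resemble any of them. Nevertheless, if she took about $d$ precautionary observations during the first season, then one more season and about $L$ more observations give her at least as much information in every direction. She can even generate data with exactly the distribution of the observations she missed.

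The paper makes four contributions.
\begin{itemize}
\item We give a sampler that dominates any $L$ of the first $n$ points, named after the fact, using $(2+\epsilon)n$ points and $(1+\epsilon)L+\widetilde O(d/\epsilon^4)$ labels. The guarantee holds for every $\nu$ (Theorem~\ref{thm:upper}).
\item We show that the constant $2$ and the exponent of $d$ are optimal. For an arbitrary family of information matrices, we identify the parameter that governs the additive overhead (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item We turn any $r$-batch pool-based algorithm into a selective sampler that reads about $r+1$ pool lengths (Theorem~\ref{thm:emulate}).
\item We describe the trade-off between time and labels for best-arm identification at finite confidence, in terms of the points that actually arrive (Theorems~\ref{thm:bai-lower} and~\ref{thm:bai-upper}).
\end{itemize}

\subsection{Related Work}

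\textbf{Experimental Design on a Stream.} The closest work is \cite{camilleri}, with which we compare in Section~\ref{sec:bai}. Threshold rules for designs bounded by a given measure go back to Wynn \cite{wynn}. Pronzato and Wang \cite{pronzato} learn such a rule online when $\nu$ is unknown. They prove asymptotic convergence for smooth concave criteria, under density and moment conditions. In these works the benchmark is a population optimum for one criterion. Eghbali, Saunderson and Fazel \cite{eghbali} prove competitive ratios on adversarial streams for criteria such as $D$-optimality. Online row sampling \cite{online-row} approximates the matrix of the whole stream, but it does so by reweighting rows, which adds no statistical information. We know of no earlier finite-sample guarantee against an arbitrary subset chosen in hindsight.

\textbf{Pools versus Streams.} Sabato and Hess \cite{sabato} ask a stream algorithm to reproduce the law of the very points that a pool algorithm selects, with no extra labels. They show that this can require a stream exponentially long in the number of labels. We reproduce the information in those points and allow a few extra labels. Comparing an online algorithm to a prophet with a shorter horizon is known as competition complexity; see \cite{brustle} for the selection of a single scalar.

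\textbf{Borrowed Techniques.} Our filters combine a leave-one-out count, as in \cite{uniform}, with the halving argument of \cite{kane}. The star number is a matrix analogue of the one in \cite{hanneke}. Lemma~\ref{lem:cover} obtains a cover from a mistake bound, following Zhang \cite{zhang}, and uses the matrix Winnow algorithm \cite{warmuth}. The last stage of our sampler is a matrix form of the potential method for online stochastic allocation \cite{agrawal}. That the Loewner order compares Gaussian linear experiments is classical \cite{hansen}, and splitting a Gaussian observation is known as data fission \cite{leiner}. Our best-arm procedure searches and then verifies, as in \cite{karnin}, and pairs exponential weights with a minimax design, in the spirit of \cite{lattimore}. One of our lower bounds is set in the budgeted random graph process of \cite{frieze}, run on a different host graph.

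\section{Selective Sampling Against Hindsight}

Let $M$ be a known measurable map from a space $\mc X$ to the $d\times d$ positive semidefinite matrices, not identically zero. Write $A_S=\sum_{t\in S}M(x_t)$ for a set of times $S$, and $A_w=\sum_{i\le n}w_iM(x_i)$ for $w\in[0,1]^n$. The game has a known horizon $n$ and an unknown distribution $\nu$.
\begin{enumerate}
\item At each time $t$, Nature draws $x_t\sim\nu$ independently, and the learner irrevocably decides whether to query it.
\item At a prearranged time $t_0\ge n$, an adversary who has seen everything so far names a design $w\in[0,1]^n$ on the first $n$ points.
\item The learner continues for a while and then stops. It wins if its set of queries $S$ satisfies $A_S\succeq A_w$.
\end{enumerate}
The \emph{linear case} is $M(x)=xx^\top$. For $y\ne0$ we set $\|y\|_{A^{-1}}^2=1/\inf\{u^\top Au:\ip{u,y}=1\}$. This equals $y^\top A^\dagger y$ on the range of $A$ and is infinite off it. Logarithms are natural, and $C$ denotes a universal constant.

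\subsection{Irreplaceable measurements}

The learner can afford to skip a point only if other points can stand in for it. The next definition counts how many points can fail this test simultaneously.

\begin{definition}
Points $x_1,\dots,x_k\in\mc X$ form a \emph{star} if $M(x_i)\not\preceq\sum_{j\ne i}M(x_j)$ for every $i$. The \emph{star number} $s$ is the largest size of a star.
\end{definition}

We always have $1\le s<2d$. Indeed, let $A$ be the sum over a star. Since $M(x_i)\not\preceq A/2$, we have $\tr(A^\dagger M(x_i))>1/2$, and these traces add up to at most $d$.

The map $M$ may be the Fisher information of any parametric model. It may also be the diagonal matrix of all pairwise divergences at $x$ within a finite class of models. In that case $d$ can be huge while $s$ is small, and $d$ will enter our upper bound only through its logarithm.

\subsection{Main results}

We begin with what no sampler can do. In all three parts below, the sampler may know $\nu$ and may use the labels it sees. In parts (a) and (b) it also knows the objective from the start.

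\begin{theorem}[Lower bound]\label{thm:lower}
Fix any $K\ge1$.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,1)$ there is a dimension $d$ such that, for arbitrarily large $L$, there are $n=O(dL)$, a distribution $\nu$ on $\R^d$, a vector $y$ and a number $v$ with the following property. Let $p_*$ be the probability that some set $T$ of $L$ of the first $n$ points has $\|y\|^2_{A_T^{-1}}\le v$. Every sampler with $\mc U\le(2-\epsilon)n$ and $\E[\mc L]\le KL$ achieves $\|y\|^2_{A_S^{-1}}\le v$ with probability at most $p_*-\epsilon^2/50$.
\item[(b)] There are linear instances with $d\to\infty$ in which, with probability at least $1/2$, a fixed vector $y$ is spanned by $O(\sqrt{\log d})$ of the first $n$ points. Every sampler with $\mc U\le Kn$ whose queries span $y$ with probability at least $1/2$ has $\E[\mc L]\ge d^{1-o(1)}$.
\item[(c)] For every map $M$ and every $n\le s/(8K)$ there is a $\nu$ with the following property. If a sampler with $\mc U\le Kn$ wins with probability at least $3/4$ against each design consisting of a single index, then it queries at least $n/2$ of the first $n$ points in expectation.
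\end{itemize}
\end{theorem}

Thus no constant factor in labels brings the time below $2n$, and no constant factor in time removes the additive overhead. Our main theorem says that these are the only obstacles. Its sampler has two parts. \Watch{} handles the first $n$ points and queries a set $V$. \Recall{} starts at time $t_0$, is given $w$, and queries a set $S$.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $n\ge1$ and $\alpha,\epsilon,\zeta,\xi\in(0,1]$, and let $g=\lceil\log(100nd/(\epsilon\xi))\rceil$. For every $\nu$ and every adversary that names $w\in[0,\alpha]^n$, \Recall{} reads at most $((1+\epsilon)\alpha+\zeta)n$ points, and with probability at least $1-\xi$,
\begin{itemize}
\item $|V|\le Csg^4/(\epsilon^3\zeta)$,
\item $|S|\le(1+\epsilon)\|w\|_1+Csg^4/\epsilon^3$, and
\item $A_S\succeq\sum_{i\notin V}w_iM(x_i)$, so that $A_{V\cup S}\succeq A_w$.
\end{itemize}
Neither procedure uses $\nu$ or the values of the labels.
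\end{theorem}

Take $t_0=n$ and $\alpha=1$, and use $\epsilon/2$ for both $\epsilon$ and $\zeta$. Then any $L$ of the first $n$ points are dominated with
\[
\mc U\le(2+\epsilon)n,\qquad \mc L\le(1+\epsilon)L+\widetilde O(s/\epsilon^4),
\]
where $\widetilde O$ hides the factor $g^4$. The comparison is in the Loewner order and on the realized sample. It therefore covers $A$-, $D$-, $E$- and $G$-optimality, transductive designs, and every other monotone criterion, concave or not. Any offline method, such as that of \cite{allenzhu}, can play the adversary.

\subsection{Selective Sampling Algorithm}

Algorithm~\ref{alg:main} is built from a small device that we call a \emph{filter}. A filter holds a matrix $B$, initially zero, and a buffer. When fed a point $x$, it \emph{accepts} $x$ into the buffer if $M(x)\not\preceq B$. Once the buffer holds $2s$ points, the filter adds their matrices to $B$ and empties the buffer. Any upper bound on $s$, such as $2d$, may replace $s$ here and in Theorem~\ref{thm:upper}.

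\begin{algorithm}[ht]
\caption{Selective Sampling Against Hindsight}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\eta=\epsilon/10$, $\Gamma=\lceil210g^3/\eta^3\rceil$, $J=32\Gamma$, $b=\lfloor\zeta n/(2J)\rfloor$, $m=\lceil(1+\epsilon)\alpha n\rceil$.
\STATE If $b=0$, query all of $x_1,\dots,x_n$ and do nothing else.
\STATE \Watch: start $J$ filters.
\FOR{$t=1,\dots,n$}
\STATE Query $x_t$ if at least $J/2$ of the filters would accept it.
\STATE If $t\le Jb$, feed $x_t$ to filter number $t \bmod J$.
\ENDFOR
\STATE \Recall$(w)$: set $w_i\leftarrow0$ for $i\in V$, and set $L'=(1+\epsilon)\|w\|_1$.
\STATE Run $J$ new filters, each on its own $b$ fresh points, and query every accepted point. Let $B$ be the sum of their final matrices.\label{line:cushion}
\STATE Let $Y(x)=\Gamma B^{\dagger/2}M(x)B^{\dagger/2}$ if $\Gamma M(x)\preceq B$, and $Y(x)=0$ otherwise.
\STATE Set $W=\sum_{i\le n}w_iY(x_i)$, $H=0\in\R^{d\times d}$ and $h=0$.
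\FOR{each of the next $m$ points $x$}
\STATE Set $Q=\mathbf 1\{(1-\eta)\ip{e^{H},Y(x)}>(1+\eta)e^{h}\}$, and query $x$ if $Q=1$.\label{line:rule}
\STATE Update $H\leftarrow H+\frac\eta2(W/m-QY(x))$ and $h\leftarrow h+\frac\eta2(Q-L'/m)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\Watch{} skips a point only if most of its independent filters dominate that point. This is evidence that future filters will dominate it too. Line~\ref{line:cushion} therefore buys a cushion $B$ that is at least $\Gamma$ times the matrix of any skipped point. The final loop then keeps information and spending on schedule, and the cushion absorbs its error. In the linear case, Line~\ref{line:rule} is an ellipsoid test like that of \cite{camilleri}, applied to the points with $Y(x)\neq 0$. The ellipsoid shrinks along the directions that have fallen behind.

The main difficulty is to show that the schedule can be met. The adversary picked $w$ after seeing the sample, so $W$ might be an accident that $\nu$ will not repeat. Lemma~\ref{lem:uniform} rules this out. Simultaneously for all linear valuations of information and all prices of a label, the sample offers little more profit than the population. The additive error is polylogarithmic in $d$, although the valuations have order $d^2$ parameters. This is what keeps the overhead nearly linear in $s$.

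\section{Selective Sampling for Pool-Based Algorithms}

For the rest of the main text we work in the linear case, with $y_t=\ip{x_t,\theta_*}+\mc N(0,1)$ and independent noise. An \emph{$r$-batch pool algorithm} sees $x_1,\dots,x_n$ and requests the labels of disjoint sets $T_1,\dots,T_r\subseteq[n]$, each chosen after seeing the earlier labels. It then produces an arbitrary output.

\begin{theorem}\label{thm:emulate}
Fix $\epsilon,\xi\in(0,1]$ and an $r$-batch pool algorithm that requests at most $L$ labels. There is a selective sampler, using that algorithm as a black box, such that
\begin{itemize}
\item $\mc U\le n+(1+\epsilon)rn$ and $\mc L\le(1+\epsilon)L+Crd\,\epsilon^{-4}\log^4(2ndr/(\epsilon\xi))$, and
\item for every $\nu$ and $\theta_*$, the joint law of $(x_1,\dots,x_n,\text{output})$ is within total variation distance $\xi$ of its law under the pool algorithm.
\end{itemize}
\end{theorem}

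Hence any guarantee on the error probability of the pool algorithm transfers to the stream, whether it concerns estimation, testing or optimization, and whether it is worst-case, instance-wise or Bayesian.

\section{Selective Sampling for Best Arm Identification}\label{sec:bai}

Let $\mc Z\subset\R^d$ be finite with $|\mc Z|\ge2$, and suppose that $z_*=\arg\max_{z\in\mc Z}\ip{z,\theta_*}$ is unique. The transductive design criterion \cite{soare,fiez} and its best value in hindsight are
\[
\Phi_{\theta_*}(A)=\min_{z\ne z_*}\frac{\ip{z_*-z,\theta_*}^2}{\|z_*-z\|_{A^{-1}}^2},\qquad
I_{\theta_*}(n,L)=\max\big\{\Phi_{\theta_*}(A_w):w\in[0,1]^n,\ \|w\|_1\le L\big\}.
\]

\begin{definition}
An algorithm, which may decline to answer, is \emph{$\delta$-correct} if it recommends a wrong arm with probability at most $\delta$, for every fixed sequence of points and every $\theta_*\in\R^d$ with a unique best arm.
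\end{definition}

A $\delta$-correct sampler may rely on the IID assumption for its speed, but its answers remain valid on any stream.

\begin{theorem}[Lower bound]\label{thm:bai-lower}
Fix $\delta\le1/16$ and $x_1,\dots,x_n$. Consider a $\delta$-correct algorithm that sees all these points in advance and queries them in any adaptive order, each at most once. If under $\theta_*$ it answers with probability at least $1/2$ and requests at most $L$ labels in expectation, then $I_{\theta_*}(n,L)\ge\frac13\log(1/\delta)$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:bai-upper}
Fix $n$, $L$ and $\delta,\epsilon,\xi\in(0,1)$, and let $R=\lceil C_0\log(|\mc Z|/\delta)\rceil$ with $C_0=40\cdot24^2$. There is a $\delta$-correct selective sampler such that
\begin{itemize}
\item $\mc U\le(2+\epsilon)n$ and $\mc L\le(1+\epsilon)L+CRd\,\epsilon^{-4}\log^4(ndR/(\epsilon\xi))$, and
\item for every $\nu$ and $\theta_*$, $\ \P\big(I_{\theta_*}(n,L)\ge2R\text{ and the sampler does not output }z_*\big)\le\delta+\xi$.
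\end{itemize}
\end{theorem}

So hindsight information of order $\log(1/\delta)$ is necessary, and hindsight information of order $\log(|\mc Z|/\delta)$ is sufficient. Some dependence on $\log|\mc Z|$ is unavoidable even when measurements can be chosen freely \cite{chen}. The two theorems combine into a comparison with every competing algorithm.

\begin{corollary}\label{cor:compete}
Let $\delta\le1/16$. Suppose that on $(\nu,\theta_*)$ some $\delta$-correct algorithm answers within $n$ points and $L$ labels with probability at least $1-\delta$. That algorithm may know $\nu$ and may query past points. Let
\[
k=\Big\lceil\frac{12R}{\log(1/\delta)}\Big\rceil=O\Big(1+\frac{\log|\mc Z|}{\log(1/\delta)}\Big).
\]
Then the sampler of Theorem~\ref{thm:bai-upper}, run with $(kn,kL)$, outputs $z_*$ with probability at least $1-2\delta-\xi$.
\end{corollary}

For $\delta\le1/|\mc Z|$, every feasible operating point is therefore attained up to constant factors and $\widetilde O(Rd)$ additional labels.

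The trade-off in \cite{camilleri} is the population version of ours. It replaces $A_w$ by $n\E[P(X)XX^\top]$ for a rule $P:\mc X\to[0,1]$ with $n\E[P(X)]\le L$. The upper bound there uses $\nu$, or historical data in its place, and it carries a factor $\log(1/\Delta)$, where $\Delta$ is the smallest gap. It also scales with the square of a known bound on $|\ip{x,\theta_*}|$. None of these appears in Theorem~\ref{thm:bai-upper}.

The two trade-offs can be far apart. In the instance behind Theorem~\ref{thm:lower}(b), with two arms and unit gap, the population quantity $\rho(\nu)=1/\Phi_{\theta_*}(\E[XX^\top])$ of \cite{camilleri} is $O(\log d)$. Yet with probability at least $1/2$, $I_{\theta_*}$ stays at zero for $d^{1-o(1)}$ steps (Appendix~\ref{app:paths}). The population trade-off is thus out of reach for $\delta$-correct algorithms at finite confidence. This does not contradict \cite{camilleri}, whose error probability is averaged over the stream and assumes the bound on $|\ip{x,\theta_*}|$.

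\section{Conclusion}

We have shown that irrevocable decisions and an unknown distribution together cost a factor of two in time, and an additive number of labels given by the star number. Up to these costs, a stream supports any design that a pool supports.

Several limitations remain. The constants and the powers of $g$ and $1/\epsilon$ are large, and we have not tried to optimize them. Theorems~\ref{thm:emulate} and~\ref{thm:bai-upper} use Gaussian noise of known variance. Algorithm~\ref{alg:main} needs only standard matrix operations, but we do not claim that the designs in Theorem~\ref{thm:bai-upper} can be computed efficiently. Finally, Theorem~\ref{thm:emulate} pays one pool length per batch, and we have not determined the best price for algorithms with many batches.

\appendix

\section{Lower Bounds Against Hindsight}

\subsection{Proof of Theorem~\ref{thm:lower}, part (a)}

Let $p=\epsilon/10$, $D=\lceil4000K/\epsilon^3\rceil$ and $d=D+1$. For an integer $\ell\to\infty$, set
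\[
n=D\ell,\qquad L=\lfloor(1-\epsilon/8)\ell\rfloor,\qquad y=e_0,\qquad v=1/(L-2).
\]
For $j\in[D]$, call $e_0+e_j$ \emph{door} $j$ and call $\ell e_j$ \emph{key} $j$. A draw from $\nu$ is a uniformly random key with probability $p/n$, and a uniformly random door otherwise. If $S$ contains $a_j$ copies of door $j$ and $k_j$ copies of key $j$, then
\[
\frac1{\|e_0\|^2_{A_S^{-1}}}=\sum_j\min_{u\in\R}\big[a_j(1+u)^2+\ell^2k_ju^2\big]
=\sum_{j:k_j>0}\frac{a_j\ell^2k_j}{a_j+\ell^2k_j}\le\sum_{j:k_j>0}a_j .
\]
One key and $L-1$ matching doors give a value of at least $(L-1)\ell/(\ell+1)\ge L-2$. The first $n$ points contain a key with probability at least $1-e^{-p}$. They contain $L$ copies of every door with probability $1-o(1)$. Hence $p_*\ge p-p^2/2-o(1)$.

Now consider the first $(2-\epsilon)n$ points. Two or more keys appear with probability at most $2p^2$. A key appears by time $(1-\epsilon/2)n$ with probability at most $(1-\epsilon/2)p$. With probability $1-o(1)$, every door appears at most $(1-\epsilon/4)\ell$ times after time $(1-\epsilon/2)n$.

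Outside these exceptional events, a sampler can succeed only if a single key $j$ arrives and the sampler has already queried at least $L-2-(1-\epsilon/4)\ell\ge\epsilon\ell/10$ copies of door $j$. The index of the first key is uniform and independent of the past. The expected number of such earlier queries is therefore at most $K\ell/D$. By Markov's inequality, this way of succeeding has probability at most $10K/(\epsilon D)\le\epsilon^2/400$. The success probability thus falls short of $p_*$ by at least
\[
\frac{\epsilon p}2-\frac{5p^2}2-\frac{\epsilon^2}{400}-o(1)=\frac{9\epsilon^2}{400}-o(1),
\]
which exceeds $\epsilon^2/50$ for large $\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}, part (b)}\label{app:paths}

Let $N\to\infty$ and $k=\lceil\sqrt{\log N}\rceil$. Join two vertices $a$ and $a'$ by $N$ internally disjoint paths with $k$ edges each. The graph has $d=N(k-1)+2$ vertices. Let $\nu$ be uniform on the $Nk$ signed incidence vectors of the edges, and let $y=e_a-e_{a'}$. A set of edges spans $y$ exactly when it contains a complete path. Put $q=(4/N)^{1/k}$, which tends to zero, and $n=\lceil8qNk\rceil\le9qNk$.

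In a sample whose size is Poisson with mean $2qNk$, the edges appear independently, each with probability $1-e^{-2q}\ge q$. This sample has no complete path with probability at most $(1-q^k)^N\le e^{-4}$. Its size exceeds $n$ with probability at most $1/4$. So the first $n$ points contain a complete path with probability more than $1/2$.

Suppose a sampler queries a complete path. After its first query on that path, the other $k-1$ edges must all arrive. At any given query, the conditional probability of this is at most $(Kn/(Nk))^{k-1}\le(9Kq)^{k-1}$. Success with probability $1/2$ therefore forces
\[
\E[\mc L]\ge\tfrac12(9Kq)^{-(k-1)}=\tfrac12(N/4)^{1-1/k}(9K)^{-(k-1)}=d^{1-o(1)}. \tag*{\qed}
\]

For the claim in Section~\ref{sec:bai}, take $\mc Z=\{e_a,e_{a'}\}$ with unit gap. The effective resistance between $a$ and $a'$ is $k/N$, so $\rho(\nu)=Nk\cdot k/N=k^2$. The first $n'\le N^{1-1/k}$ points contain a complete path with probability at most $N(n'/(Nk))^k\le k^{-k}$. Without a complete path, $I_{\theta_*}=0$.

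\subsection{Proof of Theorem~\ref{thm:lower}, part (c)}

Let $\nu$ be uniform on a star of size $s$. Fix $i\le n$ and condition on $x_i$. Choose $u$ such that $\mu=u^\top M(x_i)u$ exceeds the sum of $u^\top M(x)u$ over the rest of the star. Then $\E_{X\sim\nu}[u^\top M(X)u]<2\mu/s$, so $\sum_{t\le Kn,\,t\ne i}u^\top M(x_t)u$ has mean less than $\mu/4$. With probability at least $3/4$ this sum is less than $\mu$, and the sampler then wins against index $i$ only if it queried $x_i$.

Hence $x_i$ is queried with probability at least $1/2$. That decision is made before the design is named, so we may sum over $i$. \qed

\section{Analysis of the Selective Sampling Algorithm}

\subsection{Proof of Theorem~\ref{thm:upper}, upper bound}

Note that $J=O(g^3/\epsilon^3)$. If $b=0$, then $|V|=n<2J/\zeta$ and the theorem is immediate. So assume $b\ge1$. Then
\[
2Jb\le\zeta n,\qquad n/b\le4J/\zeta,\qquad Jb+m\le((1+\epsilon)\alpha+\zeta)n,
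\]
and the last inequality is the bound on time. Put $E_0=102g^3/\eta^3$. We first collect what holds when the final loop begins.

\begin{lemma}\label{lem:good}
With probability at least $1-44ne^{-g}/\epsilon$, all of the following hold.
\begin{itemize}
\item[(E1)] $|V|\le322sgJ/\zeta$, and Line~\ref{line:cushion} makes at most $4sgJ$ queries.
\item[(E2)] $\Gamma M(x_i)\preceq B$ for every $i\in[n]\setminus V$.
\item[(E3)] For all $\Lambda\succeq0$ with $\tr\Lambda\le1$ and all $p\ge0$,
\[
\sum_{i\le n}\Big(\frac{\ip{\Lambda,Y(x_i)}}{(1+\eta)^2}-p\Big)_+\le(1+\eta)\,n\,\E_{X\sim\nu}\big(\ip{\Lambda,Y(X)}-p\big)_++E_0 .
\]
\end{itemize}
\end{lemma}

Condition on everything that precedes the final loop, including $w$, and assume (E1)--(E3). Consider the potential $Z=\tr e^H+e^h$, which starts at $d+1$. At a given step, define
\[
\Lambda=\frac{e^H}Z,\qquad p_0=\frac{e^h}Z,\qquad p=\frac{1+\eta}{1-\eta}\,p_0,\qquad G=\E_{X\sim\nu}\big(\ip{\Lambda,Y(X)}-p\big)_+ .
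\]
In this notation, $Q=\mathbf1\{\ip{\Lambda,Y(x)}>p\}$.

Suppose $0\preceq F,F'\preceq I$. Using $e^D\preceq I+D+D^2$ for $\|D\|\le1$ and $(F-F')^2\preceq2F+2F'$, we get
\[
\exp\big(\tfrac\eta2(F-F')\big)\preceq I+\tfrac\eta2\big[(1+\eta)F-(1-\eta)F'\big].
\]
Since $\|w\|_1\le\alpha n$, we have $W/m\preceq I$ and $L'/m\le1$, so this applies to both updates. By the Golden--Thompson inequality $\tr e^{H+D}\le\tr(e^He^D)$, the next value $Z'$ of the potential satisfies
\begin{equation}\label{eq:drift}
\frac{\E[Z'\mid\text{past}]}{Z}\le1+\frac{\eta}{2m}\Big[(1+\eta)\ip{\Lambda,W}-(1-\eta)p_0L'-(1-\eta)mG\Big].
\end{equation}
Because $0\le w_i\le\alpha$, the quantity $\ip{\Lambda,W}/(1+\eta)^2-p\|w\|_1$ is at most $\alpha$ times the left side of (E3). Hence
\[
(1+\eta)\ip{\Lambda,W}\le(1+\eta)^4\alpha nG+\frac{(1+\eta)^4}{1-\eta}\,p_0\|w\|_1+2E_0 .
\]
For $\eta\le1/10$ we have $(1+\eta)^4/(1-\eta)^2\le1+10\eta=1+\epsilon$. By the choice of $m$ and $L'$, the bracket in \eqref{eq:drift} is then at most $2E_0$.

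The final potential thus has mean at most $(d+1)e^{\eta E_0}$. With probability at least $1-(d+1)e^{-g}$ it is at most $e^{\eta E_0+g}$, and then $\lambda_{\max}(H)$ and $h$ are both at most $\eta E_0+g$. Let $S_1$ be the set queried in the loop. Since $2E_0+2g/\eta\le\Gamma$, we obtain
\[
W\preceq\sum_{t\in S_1}Y(x_t)+\Gamma I,\qquad|S_1|\le L'+\Gamma .
\]
Conjugate the first inequality by $(B/\Gamma)^{1/2}$. This maps $Y(x)$ to $M(x)$ when $\Gamma M(x)\preceq B$, and to zero otherwise. By (E2),
\[
\sum_{i\notin V}w_iM(x_i)\preceq A_{S_1}+B\preceq A_S ,
\]
where the last step holds because every point that contributes to $B$ was queried in Line~\ref{line:cushion}. The label bounds follow from (E1). The total failure probability is at most $(44n/\epsilon+d+1)e^{-g}\le\xi$. \qed

\subsubsection{High-probability Events}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For a filter fed IID points, let $B_i$ be its matrix after $i$ points, and let $p_i=\nu\{x:M(x)\not\preceq B_i\}$. The $B_i$ are nondecreasing and the $p_i$ are nonincreasing.

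\emph{(E1).} Let $N$ be a sum of adapted indicators, and let $\mu$ be the sum of their conditional means. The usual exponential supermartingales give $\E e^{N-2\mu}\le1$ and $\E e^{\mu/2-N}\le1$. So each of the inequalities
\begin{equation}\label{eq:mart}
N\le2\mu+g,\qquad\mu\le2N+2g
\end{equation}
fails with probability at most $e^{-g}$.

By Lemma~\ref{lem:filter} below, each of the $2J$ filters accepts at most $4sg$ points, except with total probability $2Jbe^{-g}\le ne^{-g}$. This bounds the queries of Line~\ref{line:cushion}.

Fix a filter of \Watch. The second inequality in \eqref{eq:mart} gives $\sum_{i<b}p_i\le10sg$. Let $N'$ count the times $t\le n$ at which this filter would accept $x_t$. Each $B_i$ with $i<b$ is current for at most $J$ steps. The conditional means in $N'$ therefore add up to at most
\[
J\sum_{i<b}p_i+np_b\le\frac{2n}b\sum_{i<b}p_i\le\frac{80sgJ}\zeta .
\]
The first inequality in \eqref{eq:mart} gives $N'\le161sgJ/\zeta$. Every query of \Watch{} is counted by at least half of the filters, so $|V|\le322sgJ/\zeta$. These uses of \eqref{eq:mart} fail with total probability at most $2Je^{-g}\le ne^{-g}$.

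\emph{(E2).} Call $x$ \emph{replaceable} if $\P(M(x)\preceq B_b)\ge1/16$. This property depends only on $x$, $\nu$ and the parameters. At time $t$, the filters of \Watch{} are independent of each other and of $x_t$, and each has been fed at most $b$ points. Given a non-replaceable $x_t$, at least half of them dominate $M(x_t)$ with probability at most $2^J16^{-J/2}=2^{-J}$. So all skipped points are replaceable, except with probability $ne^{-g}$.

The filters of \Recall{} are independent of $x_1,\dots,x_n$. The number of them that dominate a given replaceable point is binomial with mean at least $J/16=2\Gamma$. It is below $\Gamma$ with probability at most $e^{-\Gamma/4}\le e^{-g}$. A union bound over the skipped points gives (E2), except with a further probability $ne^{-g}$.

\emph{(E3).} The matrix $B$ is a function of the $Jb$ points that follow time $t_0$, and it does not depend on $w$. Given $B$, the matrices $Y(x_1),\dots,Y(x_n)$ are therefore IID and lie between $0$ and $I$. By Lemma~\ref{lem:uniform} below, (E3) fails with probability at most $4ne^{-g}/\eta=40ne^{-g}/\epsilon$.
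\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:filter}
A filter fed $b$ IID points accepts more than $4sg$ of them with probability at most $be^{-g}$.
\end{lemma}

\begin{proof}
Feed the filter forever. Let $q_j$ be its acceptance probability after the $j$-th update of its matrix, with $q_j=0$ if that update never occurs.

Condition on the history up to update $j-1$, with matrix $B$, and suppose $q_{j-1}>0$. The next $2s$ accepted points $X_1,\dots,X_{2s}$ are IID from $\nu$ conditioned on $M(x)\not\preceq B$. Let $X_0$ be one more draw from this law. Then
\[
\E[q_j/q_{j-1}]\le\P\Big(M(X_0)\not\preceq\sum_{i=1}^{2s}M(X_i)\Big)\le\frac s{2s+1}.
\]
For the last step, the points among $X_0,\dots,X_{2s}$ that are not dominated by the sum of the others form a star. There are at most $s$ of them, and the points are exchangeable.

Thus $\E[q_{2g}]\le4^{-g}$. Accepting more than $4sg$ points requires an acceptance after update $2g$. Within $b$ steps, this has probability at most $b\,\E[q_{2g}]$.
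\end{proof}

A \emph{density matrix} is a positive semidefinite matrix of trace one.

\begin{lemma}\label{lem:cover}
Let $0\preceq Y_1,\dots,Y_N\preceq I$ and $a,\eta\in(0,1]$. There is a family $\mc C$ of at most $(2N+1)^{32\log(d)/(\eta^2a)}$ subsets of $[N]$ such that, for every density matrix $\Lambda$, some $F\in\mc C$ satisfies
\[
\{i:\ip{\Lambda,Y_i}>(1+\eta)a\}\subseteq F\subseteq\{i:\ip{\Lambda,Y_i}>a\}.
\]
\end{lemma}

\begin{proof}
For a symmetric $H$, let $\Lambda_H=e^H/\tr e^H$ and $F_H=\{i:\ip{\Lambda_H,Y_i}>(1+\eta/2)a\}$. Fix $\Lambda$, put $\kappa=\eta/8$, and start from $H=0$. As long as $F_H$ violates one of the two inclusions at some index $i$, update $H$. Add $\kappa Y_i$ if the first inclusion is violated, and subtract $\kappa Y_i$ if the second is.

The potential $\log\tr e^H-\ip{\Lambda,H}$ is nonnegative and starts at $\log d$. By Golden--Thompson and $e^{cY}\preceq I+(e^c-1)Y$, adding $cY_i$ increases it by at most $(e^c-1)\ip{\Lambda_H,Y_i}-c\ip{\Lambda,Y_i}$. For the two kinds of update, this is at most
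\[
\kappa a\big[(1+\tfrac\eta8)(1+\tfrac\eta2)-(1+\eta)\big]\qquad\text{and}\qquad\kappa a\big[1-(1-\tfrac\eta{16})(1+\tfrac\eta2)\big]
\]
respectively. Both are at most $-\kappa a\eta/4=-\eta^2a/32$. So the process stops after at most $k=\lfloor32\log(d)/(\eta^2a)\rfloor$ updates. Let $\mc C$ consist of the sets $F_H$ for which $H$ is a sum of at most $k$ terms $\pm\kappa Y_i$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $Y,Y_1,\dots,Y_n$ be IID $d\times d$ matrices between $0$ and $I$. Let $\eta\in(0,1]$ and $g\ge\max\{\log d,\log(4n+1)\}$. With probability at least $1-4ne^{-g}/\eta$, for all $\Lambda\succeq0$ with $\tr\Lambda\le1$ and all $p\ge0$,
\[
\sum_{i\le n}\Big(\frac{\ip{\Lambda,Y_i}}{(1+\eta)^2}-p\Big)_+\le(1+\eta)\,n\,\E\big(\ip{\Lambda,Y}-p\big)_++\frac{102g^3}{\eta^3}.
\]
\end{lemma}

\begin{proof}
By homogeneity it suffices to treat density matrices. Fix a level $a\in(0,1]$ and let $u=32g^2/(\eta^2a)+g$. We claim that with probability at least $1-2e^{-g}$, every density matrix $\Lambda$ satisfies
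\begin{equation}\label{eq:level}
\#\{i:\ip{\Lambda,Y_i}>(1+\eta)a\}\le(1+\eta)\big(n\P(\ip{\Lambda,Y}>a)+1\big)+3u/\eta .
\end{equation}

Draw $2n$ IID matrices, arranged in $n$ pairs, and let $\mc C$ be their family from Lemma~\ref{lem:cover}. Then $|\mc C|\le e^{u-g}$. Use fair coins to place one member of each pair in the sample and the other in a ghost sample.

Suppose the sample violates \eqref{eq:level} at some $\Lambda$. A binomial variable is at most its mean plus one with probability at least $1/2$. So with conditional probability at least $1/2$, at most $n\P(\ip{\Lambda,Y}>a)+1$ ghost matrices $Y'$ have $\ip{\Lambda,Y'}>a$. In that case some $F\in\mc C$ has $r$ members in the sample and $r'$ members in the ghost sample, where
\begin{equation}\label{eq:imbalance}
r>(1+\eta)r'+3u/\eta .
\end{equation}
Given the $2n$ matrices and $F$, the difference $r-r'$ is a sum of at most $|F|=r+r'$ independent signs. By Hoeffding's inequality, with probability at least $1-e^{-u}$,
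\[
r-r'\le\sqrt{2|F|u}\le\frac\eta3(r+r')+\frac{3u}{2\eta},
\]
which contradicts \eqref{eq:imbalance}. A union bound over $\mc C$ proves the claim.

Apply the claim at all levels $(1+\eta)^{-j}$ in $[1/n,1]$. There are at most $1+2\log(n)/\eta\le2n/\eta$ of them. For $t\in[1/n,1]$, use the level $a$ with $t\le a<(1+\eta)t$ to get
\[
\#\Big\{i:\frac{\ip{\Lambda,Y_i}}{(1+\eta)^2}>t\Big\}\le(1+\eta)\,n\,\P(\ip{\Lambda,Y}>t)+\frac{101g^2}{\eta^3t}.
\]
The left side is zero for $t>1$ and at most $n$ for $t<1/n$. Integrating over $t>p$ gives the lemma with error $1+101g^2\log(n)/\eta^3\le102g^3/\eta^3$.
\end{proof}

\section{Pool-Based Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:emulate}]
Use Theorem~\ref{thm:upper} with $(\alpha,\epsilon,\zeta,\xi)$ set to $(1,\epsilon/2,\epsilon/2,\xi/r)$. Run \Watch, store the labels of $V$ without reading them, and give $x_1,\dots,x_n$ to the pool algorithm. When it requests $T_j$, answer on $T_j\cap V$ with the stored labels. Then call \Recall{} on the indicator of $T=T_j\setminus V$.

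Each call has a deterministic length, so each starts at a prearranged time, and Theorem~\ref{thm:upper} applies to it. Abort if a label bound of that theorem is about to be exceeded, or if $A_S\not\succeq A_T$. This gives the stated budgets, and the probability of aborting is at most $\xi$.

It remains to produce labels for $T$. Let $X_S$ and $X_T$ be the matrices whose rows are the points of $S$ and $T$, and put $G=X_TA_S^\dagger X_S^\top$. From $A_S\succeq A_T$ we get $GX_S=X_T$ and $GG^\top=X_TA_S^\dagger X_T^\top\preceq I$. Let $y_S$ be the vector of labels of $S$, and let $\omega$ be an independent standard Gaussian vector. Return
\[
Gy_S+(I-GG^\top)^{1/2}\omega .
\]

Condition on the whole sequence of points and on the history of the pool algorithm. This determines $T_j$ and $S$, and no label in $S$ or $T_j\cap V$ has influenced that history. So the returned vector has law $\mc N(X_T\theta_*,I)$ and is independent of the labels of $T_j\cap V$, which also have the correct law.

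Imagine that after an abort an oracle supplies labels with the correct law. The resulting process is distributed exactly as the pool algorithm, and it differs from our sampler with probability at most $\xi$.
\end{proof}

\section{Best Arm Identification}

The map $A\mapsto1/\|y\|_{A^{-1}}^2$ is an infimum of linear functions. Hence it is monotone, concave, positively homogeneous and upper semicontinuous, and so is $\Phi_\theta$.

\subsection{Proof of Theorem~\ref{thm:bai-lower}}

We use the standard change of measure \cite{kaufmann}. Let $w_i$ be the probability under $\theta_*$ that $x_i$ is queried, so that $w\in[0,1]^n$ and $\|w\|_1\le L$. Let $\theta$ have a unique best arm other than $z_*$. The algorithm outputs $z_*$ with probability at least $7/16$ under $\theta_*$ and at most $\delta$ under $\theta$. The chain rule and data processing for relative entropy give
\[
\tfrac12\|\theta_*-\theta\|_{A_w}^2\ge\tfrac7{16}\log(1/\delta)-\log2\ge\tfrac3{16}\log(1/\delta).
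\]
The closure of the set of such $\theta$ is the union of the halfspaces $\{\theta:\ip{z-z_*,\theta}\ge0\}$ over $z\ne z_*$. The infimum of the left side over this set is $\frac12\Phi_{\theta_*}(A_w)$. \qed

\subsection{Proof of Theorem~\ref{thm:bai-upper}}

Put $\alpha=1/(2R)$ and $c=1/24$. Use Theorem~\ref{thm:upper} with parameters $(\alpha,\epsilon/2,\alpha\epsilon/2,\alpha\xi)$. After \Watch, define
\[
\mc A=\{A_w:w\in[0,\alpha]^n,\ \|w\|_1\le\alpha L\},\qquad
\Theta_z=\Big\{\theta:z\text{ is the unique best arm},\ \max_{A\in\mc A}\Phi_\theta(A)\ge1\Big\},
\]
and $\mc Z_0=\{z:\Theta_z\ne\emptyset\}$. The condition $I_{\theta_*}(n,L)\ge2R$ says exactly that $\theta_*\in\Theta_{z_*}$. If $\mc Z_0$ is empty, decline to answer. For $z\ne z'$ with $\ip{z-z',\theta}\ge0$, let
\[
a_\theta(z,z';A)=\tfrac12\min\big\{1,\ \ip{z-z',\theta}/\|z-z'\|_{A^{-1}}\big\}.
\]
This function is monotone, concave and upper semicontinuous in $A$.

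\begin{lemma}\label{lem:design}
\begin{itemize}
\item[(i)] Suppose $|\mc Z_0|\ge2$, and let $z,z'$ be independent draws from a distribution $q$ with support $\mc Z_0$. There is an $A\in\mc A$ such that $\E[a_{\theta_z}(z,z';A)\mid z\ne z']\ge c$ for every family $(\theta_z)_{z\in\mc Z_0}$ with $\theta_z\in\Theta_z$.
\item[(ii)] Let $z\in\mc Z_0$, and let $q$ be a distribution on $\mc Z\setminus\{z\}$. There is an $A\in\mc A$ such that $\E_{z'\sim q}[a_\theta(z,z';A)]\ge c$ for every $\theta\in\Theta_z$.
\end{itemize}
\end{lemma}

\begin{proof}
The minimax theorem \cite{fan} exchanges maximum and infimum for a function that is concave and upper semicontinuous on a compact convex set in one argument, and affine in the other. So we may let the parameters be random, with a finitely supported law, and choose $A$ knowing that law. For each $\theta\in\Theta_z$, fix a witness $A(\theta)\in\mc A$ such that $\|z-z'\|_{A(\theta)^{-1}}\le\ip{z-z',\theta}$ for all $z'\in\mc Z$.

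(i) Draw three independent pairs $(z_i,\theta_i)$, where $z_i\sim q$ and $\theta_i$ follows the law of $\theta_{z_i}$. Let $A_3=A(\theta_3)$ and take $A=\E[A_3]$. By concavity, it suffices to prove the bound with the random matrix $A_3$ in place of $A$. Define
\[
G_{ij}=\ip{z_i-z_j,\theta_i}+\ip{z_j-z_i,\theta_j}.
\]
Both terms are nonnegative, and $G_{ij}>0$ exactly when $z_i\ne z_j$. The triangle inequality through $z_3$ gives $\|z_1-z_2\|_{A_3^{-1}}\le G_{13}+G_{23}$. By symmetry, the event $G_{12}=\max_{i<j}G_{ij}>0$ has probability at least $\P(z_1\ne z_2)/3$. On this event $\|z_1-z_2\|_{A_3^{-1}}\le2G_{12}$, and so
\[
a_{\theta_1}(z_1,z_2;A_3)+a_{\theta_2}(z_2,z_1;A_3)\ge\tfrac14 .
\]
Given $z_1\ne z_2$, the two terms are nonnegative and have the same mean. That mean is therefore at least $1/24$.

(ii) Draw $\theta_1,\theta_2$ independently and take $A=\E[A(\theta_2)]$. For each $z'$, with probability at least $1/2$ we have $\ip{z-z',\theta_1}\ge\ip{z-z',\theta_2}$, and then $a_{\theta_1}(z,z';A(\theta_2))=1/2$. Concavity gives the bound $1/4\ge c$.
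\end{proof}

\textbf{One round.} The sampler plays at most $2R$ rounds. It first splits each label $y_i$ with $i\in V$ into the $2R$ copies $y_i+\sqrt{2R}\,(\omega_j-\bar\omega)$. Here $\omega_1,\dots,\omega_{2R}$ are fresh standard Gaussians and $\bar\omega$ is their average. The copies are jointly Gaussian with covariance $2R\cdot I$, so they are independent $\mc N(\ip{x_i,\theta_*},1/\alpha)$ variables.

In round $j$ the sampler picks some $A=A_w\in\mc A$ and calls \Recall$(w)$. It aborts without an answer if the domination in Theorem~\ref{thm:upper} fails or if a label bound is about to be exceeded. Summing over the rounds gives the stated budgets. On an IID stream, the probability of aborting is at most $2R\alpha\xi=\xi$.

If it does not abort, the sampler computes the weighted least squares estimate $\widehat\theta$ from the labels of $S$ and the $j$-th copies. These data have information matrix $\widetilde A=A_S+\alpha A_V\succeq A$. Let $\sigma(z,z')$ be the sign of $\ip{z-z',\widehat\theta}$ if $z-z'$ lies in the range of $\widetilde A$, and zero otherwise. Then $\sigma$ is antisymmetric. Since $\P(|\mc N(0,1)|\le t)\ge\frac12\min\{t,1\}$,
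\begin{equation}\label{eq:advantage}
\E[\sigma(z_*,z')\mid\text{all points, earlier rounds}]\ge a_{\theta_*}(z_*,z';A)\ge0\qquad\text{for all }z'\ne z_* .
\end{equation}

From now on we fix the sequence of points and stop all martingales at an abort. We use the Azuma--Hoeffding inequality in the following form. A sum of $R$ adapted terms in $[-1,1]$ deviates from the sum of their conditional means by more than $cR/4$, in a given direction, with probability at most $e^{-c^2R/32}\le\delta/2$.

\textbf{Search.} If $\mc Z_0$ has one element, call it $\widehat z$. Otherwise, start from weights $u_z=1$ on $\mc Z_0$ and play $R$ rounds. In each round, use the matrix $A$ of Lemma~\ref{lem:design}(i) for $q\propto u$, and set
\[
r_z=\E_{z'\sim q}[\sigma(z,z')\mid z'\ne z],\qquad
\beta_z=\inf_{\theta\in\Theta_z}\E_{z'\sim q}[a_\theta(z,z';A)\mid z'\ne z],\qquad
u_z\leftarrow u_ze^{\kappa(r_z-\beta_z)},
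\]
with $\kappa=c/9$. At the end, let $\widehat z$ be an arm of largest weight.

Let $\pi$ be the law of $z$ given $z\ne z'$, for independent $z,z'\sim q$. Antisymmetry gives $\E_\pi[r_z]=0$, and Lemma~\ref{lem:design}(i) gives $\E_\pi[\beta_z]\ge c$. Also $|r_z-\beta_z|\le3/2$. By the AM--GM inequality, each round multiplies $\Psi=\sum_{z\ne z'}u_zu_{z'}$ by at most
\[
\E_\pi\big[e^{2\kappa(r_z-\beta_z)}\big]\le1-2\kappa c+9\kappa^2=1-\kappa c .
\]
So the search always ends with $\Psi\le|\mc Z|^2e^{-\kappa cR}$.

Suppose $\theta_*\in\Theta_{z_*}$. By \eqref{eq:advantage}, $r_{z_*}$ has conditional mean at least $\beta_{z_*}$ in each round. Unless the sampler aborts, it follows that $u_{z_*}\ge e^{-\kappa cR/4}$ at the end, except with probability $\delta/2$. Every other weight is then at most $\Psi/u_{z_*}\le|\mc Z|^2e^{-3\kappa cR/4}$. This is less than $u_{z_*}$, because $\kappa cR/2=c^2R/18>2\log|\mc Z|$. Hence $\widehat z=z_*$.

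\textbf{Verification.} Play $R$ more rounds. Run exponential weights over $z'\in\mc Z\setminus\{\widehat z\}$ with losses $\sigma_j(\widehat z,z')\in[-1,1]$. In round $j$, use the matrix of Lemma~\ref{lem:design}(ii) for $\widehat z$ and the current distribution $q_j$. Recommend $\widehat z$ if
\[
\min_{z'\ne\widehat z}\sum_j\sigma_j(\widehat z,z')\ge cR/2,
\]
and decline to answer otherwise.

If $\widehat z\ne z_*$, then by \eqref{eq:advantage} the terms $\sigma_j(\widehat z,z_*)$ have nonpositive conditional means. The test then passes with probability at most $\delta/2$. This holds for every sequence of points and every $\theta_*$, so the sampler is $\delta$-correct.

Suppose instead that $\widehat z=z_*$ and $\theta_*\in\Theta_{z_*}$. Then $\sum_j\E_{z'\sim q_j}[\sigma_j(z_*,z')]\ge3cR/4$, except with probability $\delta/2$ or after an abort. The regret of exponential weights for losses in $[-1,1]$ is at most $\sqrt{2R\log|\mc Z|}$ \cite[Theorem 2.2]{cbl}, which is at most $cR/4$. So the test passes. Adding the failure probabilities of the search, the verification and the calls to \Recall{} gives $\delta+\xi$. \qed

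\subsection{Proof of Corollary~\ref{cor:compete}}

Make the competing algorithm decline to answer rather than exceed $n$ points or $L$ labels. It remains $\delta$-correct. By Markov's inequality, with probability at least $1-2\delta$ over $x_1,\dots,x_n$, it answers with conditional probability at least $1/2$. Theorem~\ref{thm:bai-lower} then gives $I_{\theta_*}(n,L)\ge\frac13\log(1/\delta)$.

Split $kn$ points into $k$ independent blocks, and note that $k\ge8$. The inequality above fails on at least half of the blocks with probability at most $(8\delta)^{k/2}\le\delta^{k/8}\le\delta$. The function $\Phi_{\theta_*}$ is concave and homogeneous, hence superadditive. So with probability at least $1-\delta$,
\[
I_{\theta_*}(kn,kL)\ge\frac k6\log(1/\delta)\ge2R,
\]
and Theorem~\ref{thm:bai-upper} completes the proof. \qed

\end{document}
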